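\documentclass{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amsfonts,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}\sloppy
\title{Connectomic Constraints Are Undecidable in Networks of\\ Spiking Neurons with Two Separate Convergent Pathways}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wiring diagram can forbid a network of spiking neurons from performing certain computations, whatever the response properties of its neurons. Ramaswamy and Banerjee gave examples of such {\em connectomic constraints}, and set the goal of characterizing all the constraints of a given circuit. We show that, for a broad class of circuits, no such characterization can be algorithmic. Fix any wiring diagram, feedforward or recurrent, in which two sets of inputs each converge onto fewer cells before they mix on the way to a read-out neuron. It is undecidable whether this diagram can perform a given task, where a task is a finitely described infinite family of trials with at most three spikes per input. This holds in every causal, time-invariant neuron model that has an absolute refractory period, has no spontaneous activity, and includes the excitatory Spike Response Model neurons with smooth kernels of arbitrary shape and finite duration. The result survives small spike jitter, and independent noise with a small error probability per trial. The tasks need timing finer than the refractory period, and one fixed network with a single extra synapse performs all of them. In the abstract neuron model of Ramaswamy and Banerjee we prove more. For one circuit of three neurons, the question of which piecewise-linear transformations it can effect is $\Sigma^2_1$-complete, and there is a transformation that it can effect if and only if the Continuum Hypothesis holds.
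\end{abstract}

\section{Introduction}

Wiring diagrams are now available for entire brains \citep{dorkenwald}, while the physiology of most of their neurons remains unmeasured. \citet{rb} asked what follows from a wiring diagram alone. They treated a neuron as any object obeying a few axioms, and exhibited spike-train transformations that certain architectures cannot effect with any such neurons. They also characterized the transformations effected by feedforward networks as a class. The program was continued by \citet{ram19a}, and the repertoires of small circuits remain under study \citep{talpir,dehghani}. Two prospects raised in the original paper are central to it. (1) Can one characterize {\em all} the computations that a specific wiring diagram forbids? (2) Where the axioms are too weak to give an answer, does it help to add more, such as limited timing precision, smooth potentials or Dale's principle?

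We show that the characterization in (1) cannot be algorithmic for any diagram that has two separate convergent pathways. This is the arrangement of two sense organs that each have more receptors than outgoing axons. The diagram is fixed and may be as small as a binary tree of three neurons. The additions in (2) do not remove the obstacle. From a counter machine we build a task. If the machine accepts, the diagram performs the task with excitatory, smooth, jitter-tolerant neurons of the Spike Response Model. If it rejects, the diagram fails with all causal, time-invariant neurons that have a refractory period and no spontaneous activity, even if they have unlimited memory and independent noise. Every neuron model between these extremes therefore has undecidable constraints. As in \citet{rb}, no bound is placed in advance on how long a neuron integrates its input.

We then return to the original model and to transformations specified on every input. By definition, a diagram can effect a transformation if suitable membrane potential functions exist. For one diagram of three neurons, we show that this question is as hard as {\em any} question about the existence of relations on the real numbers with a given first-order property. No criterion of lower logical complexity than the definition is possible for it, and one of its constraints is independent of the usual axioms of set theory.

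Earlier hardness results in this area concern the behavior of a given network. Recurrent spiking networks can simulate Turing machines \citep{maass}, and several notions of understanding a circuit by experiment are intractable or undecidable \citep{ram19b,sharma,gurushankar}. In our construction no network simulates a machine. The difficulty lies in whether a suitable physiology exists.

The closest mathematical work is on the undecidability of distributed synthesis \citep{peterson,pnueli,schewe}. From it we take the idea of showing each of two parties one machine configuration, without telling it whether the other sees the same configuration or an adjacent one. There, the specification directly constrains what both parties output. Here a task prescribes only one bit at the read-out neuron, and a single spike time may carry any amount of information. We show that convergence and refractoriness alone force the two pathways to make choices. Related undecidability results, obtained by other mechanisms, concern decentralized observation \citep{tripakis} and network coding \citep{li}. Dependence on set theory has appeared in learning theory \citep{bendavid}, and $\Sigma^2_1$-completeness in the logic of hyperproperties \citep{fortin}.

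\section{Notation and Preliminaries}

Time runs forward. Let $\alpha>0$ be the absolute refractory period, common to all neurons and inputs. A {\em spike-train} is a set of real numbers that is bounded below and whose points are at least $\alpha$ apart. An {\em ensemble} is a tuple of spike-trains.

A {\em wiring diagram} is a finite directed graph. Its {\em inputs} have no incoming edges, and its other vertices are {\em neurons}. One neuron $\mathsf O$ is the {\em output}. It has no outgoing edges, and every vertex has a path to it. Cycles are allowed, and a diagram without them is {\em feedforward}. Every vertex counts as reachable from itself.

A {\em trial} is a finite input ensemble together with one of two required responses. Either $\mathsf O$ must {\em fire}, which means exactly one spike, lying in $(0,1)$, or $\mathsf O$ must stay silent. A {\em task} is a set of trials. A {\em template} is a family of trials indexed by $m=0,1,2,\ldots$, with a common response, in which every spike time has the form $c+c'm$ for integers $c,c'$. A {\em linear task} is a finite union of templates, with a time unit that is a stated rational multiple of $\alpha$. The constraints of \citet{rb} are likewise witnessed by families of inputs indexed by one integer.

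\section{The Neuron Models}

We need a very general kind of neuron for impossibility results and a simple kind for constructions. The model of \citet{rb} lies between them.

\begin{definition}[Device]
A {\em device} has a random seed and, for each value of the seed, a map from input ensembles to spike-trains with three properties.
\begin{enumerate}
\item The output in $(-\infty,t]$ depends only on the input in $(-\infty,t)$.
\item Shifting the input in time shifts the output by the same amount.
\item The empty input gives the empty output.
\end{enumerate}
\end{definition}

A {\em network} on a diagram places a device at each neuron, with independent seeds. Whenever randomness is present, all maps are assumed measurable. Given the seeds and the input, the activity of the network is uniquely determined, one spike at a time, by property 1 and the refractory period. A network {\em performs a task with error $\theta$} if on each trial it responds as required with probability at least $1-\theta$.

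\begin{definition}[Abstract neuron, after \citealp{rb}]
An {\em abstract neuron} has windows $\Upsilon>0$ and $\rho\ge\alpha$, a threshold $\tau>0$, and a bounded potential $P\le\tau$. At time $t$, the potential is an arbitrary function of the ages of the input spikes in $(t-\Upsilon,t)$ and of the neuron's own spikes in $(t-\rho,t)$. The neuron spikes exactly when $P=\tau$. We require that (A1) $P<\tau$ if one of its own spikes is younger than $\alpha$; (A2) deleting all its own spikes does not lower $P$; and (A3) $P=0$ when both windows are empty.
\end{definition}

Two outputs consistent with the same input cannot have a first point of disagreement, so the output is unique. We consider the abstract neurons for which it always exists. They are deterministic devices.

\begin{definition}[Simple neuron]
A {\em simple neuron} is an excitatory SRM$_0$ neuron \citep{gerstner}. It spikes when
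\[
\eta(t-\hat t)+\sum_{u}\ \sum_{\text{spikes } s \text{ of } u}\epsilon_u(t-s)
\]
reaches $1$. Here $u$ ranges over its presynaptic vertices and $\hat t$ is its latest spike; the first term is absent before its first spike. Each kernel $\epsilon_u$ is smooth and nonnegative, with compact support in $(0,\infty)$. The function $\eta$ is smooth, bounded, nondecreasing and eventually zero, and it is negative enough on $(0,\alpha]$ to prevent spiking.
\end{definition}

Capping the potential at $1$ makes a simple neuron an abstract neuron. A {\em $\delta$-jittered version} of it is any device that follows the same rule, except that each spike may come up to $\delta$ after the threshold is reached. A {\em model} is a class of devices. It is {\em $\delta$-admissible} if it contains some $\delta$-jittered version of every simple neuron. The abstract model is $\delta$-admissible for every $\delta$, and remains so under any further axioms that simple neurons obey.

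\section{Convergent Pathways and the Bottleneck Lemma}\label{sec:pathways}

In this section we identify the structural property that we use, and show that it forces each pathway to leave some input event unreported.

\begin{definition}[Doubly convergent diagram]
A wiring diagram is {\em doubly convergent} if it has disjoint sets of inputs $U_1,U_2$ and sets of vertices $C_1,C_2$ such that, for $i=1,2$,
\begin{enumerate}
\item $|C_i|<|U_i|$;
\item every path from $U_i$ to $\mathsf O$ meets $C_i$;
\item no vertex of $C_i$ is reachable from $U_{3-i}$.
\end{enumerate}
\end{definition}

Nothing is assumed about the other inputs, which will be silent, or about the wiring where the pathways mix. Fix such a diagram $D$, with $N$ vertices.

Let $R$ be the set of vertices reachable from both $U_1$ and $U_2$. It contains $\mathsf O$, is closed under outgoing edges, and is disjoint from $C_i$. Hence every path from $U_i$ to $R$ meets $C_i$. Replace $C_i$ by a smallest set of vertices outside $R$ with this last property, and put $r_i=|C_i|+1$. Then $2\le r_i\le|U_i|$.

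By Menger's theorem there are paths $Q_{i,2},\ldots,Q_{i,r_i}$ from $U_i$ to $R$ that meet $R$ only in their last vertices and are disjoint outside $R$. Every vertex of $C_i$ lies on one of them, so the new $C_i$ still satisfies the definition. Some input in $U_i$ starts none of these paths. Follow a path from it to $R$. Since it meets $C_i$, it hits one of the chosen paths before $R$. Call the first vertex hit $\mathsf J_i$, number the paths so that $\mathsf J_i$ lies on $Q_{i,2}$, and let $Q_{i,1}$ be the new path up to $\mathsf J_i$. Write $u_{i,j}$ for the input at which $Q_{i,j}$ starts.

Put $r=\max(r_1,r_2)$ and choose the time unit so that $\alpha=r^2$. Set
\[
t_1(j)=j,\qquad t_2(j)=rj,\qquad M=20\alpha N,\qquad \delta=\frac1{20N},\qquad \theta=\frac1{10r4^r}.
\]

A stimulus for pathway $i$ first announces an integer {\em label} $n\ge1$ and then presents $r_i$ quick {\em rounds}. Precisely, for $\beta\in\{0,1\}^{r_i}$, the ensemble $\chi_i(n,\beta)$ consists of
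\begin{itemize}
\item a {\em volley}, that is, a spike on every input of $U_i$, at time $-(10n+5i)M$;
\item a second volley at time $-iM$;
\item a spike on $u_{i,j}$ at time $t_i(j)$ for each round $j$ with $\beta(j)=1$.
\end{itemize}

Fix a network on $D$. For given seeds, let $Y_i(n,\beta)$ be the activity of $C_i$ under this stimulus. We say that pathway $i$ {\em reports round $j$ under label $n$} if, for every $\beta$, flipping $\beta(j)$ changes $Y_i(n,\beta)$ before time $t_i(j)+1$. This is a time-bounded information-flow requirement of the kind studied by \citet{metzger}. Let $p_i(n,j)$ be the probability, over the seeds, that the round is {\em not} reported.

\begin{lemma}[Bottleneck Lemma]\label{lem:bottle}
For every $i$, every $n$ and all seeds, some round is not reported. Hence $\sum_j p_i(n,j)\ge1$.
\end{lemma}

\begin{proof}
Suppose all rounds are reported. We choose $\beta(1),\beta(2),\ldots$ in turn. Given the earlier bits, and with the later bits set to zero, the two values of $\beta(j)$ give the same activity on $C_i$ before $t_i(j)$. They give different activity before $t_i(j)+1$. So for one of them a vertex of $C_i$ spikes in $[t_i(j),t_i(j)+1)$. Choose that value. By causality, later bits do not affect this spike.

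We obtain $|C_i|+1$ spikes of $C_i$ in a half-open interval of length at most $r(r-1)+1\le\alpha$. Two of them belong to one vertex, which violates the refractory period.
\end{proof}

Next we combine the two pathways. Given labels $n_i$, patterns $\beta_i$ and {\em queried rounds} $j_i$, form the trial that presents each $\chi_i(n_i,\beta_i)$ shifted earlier by $t_i(j_i)$. Both queried rounds then fall at time $0$. The output must fire if $\beta_1(j_1)=1$ or $\beta_2(j_2)=1$, and must otherwise stay silent. The query shows only in the relative timing of the two stimuli, so neither pathway can see it. We group these trials into two kinds of {\em blocks}.
\begin{itemize}
\item $B_i(n,j)$ consists of the trials with $n_i=n$, $j_i=j$ and any $\beta_i$, in which the other pathway has label $1$, queried round $1$ and pattern zero.
\item $B(n_1,j_1;n_2,j_2)$ consists of the trials with these labels and queried rounds and with $\beta_1(j_1)=\beta_2(j_2)$.
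\end{itemize}
The first kind makes a given pathway report a round. The second makes at least one of the two do so.

\begin{lemma}\label{lem:block}
If the network performs $B_i(n,j)$ with error $\theta$, then $p_i(n,j)\le\frac1{10r}$. If it performs $B(n_1,j_1;n_2,j_2)$ with error $\theta$, then $p_1(n_1,j_1)\,p_2(n_2,j_2)\le\frac1{10r}$.
\end{lemma}

\begin{proof}
Run all trials of the block with the same seeds. There are at most $4^r$ trials, so the probability that any of them fails is at most $\frac1{10r}$.

In a trial, the activity of $C_i$ is the shifted $Y_i(n_i,\beta_i)$, since $C_i$ is not reachable from $U_{3-i}$. The vertices that have a path to $\mathsf O$ avoiding $C_1\cup C_2$ form a network driven only by $C_1\cup C_2$ and by silent inputs. So two trials with the same activity on $C_1\cup C_2$ before time $1$ have the same output before time $1$.

If round $j$ is not reported, then $B_i(n,j)$ contains two such trials with opposite required responses, and one fails. This gives the first bound.

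Suppose that neither queried round of the second block is reported. Take patterns that witness this, and set both queried bits to $0$ in one trial and both to $1$ in another. Again one trial fails. It remains to see that the two events are independent. Vertices reachable from neither $U_1$ nor $U_2$ are silent. Thus $Y_i$ depends only on the seeds of neurons that are reachable from $U_i$ and have a path to $C_i$. No neuron has this property for both values of $i$, since it would lie in $R$ and put a vertex of $C_i$ in $R$.
\end{proof}

\section{Undecidability results}

We use two-counter machines that start with empty counters and may accept, reject or run forever. They simulate Turing machines \citep{minsky}. Hence no decidable set of machines contains all the accepting ones and none of the rejecting ones.

\begin{theorem}\label{thm:main}
Let $D$ be a doubly convergent wiring diagram, with $\delta,\theta>0$ as in Section~\ref{sec:pathways}. From a two-counter machine $\mathcal M$ one can compute a linear task $\mathcal T_{\mathcal M}$, with at most three spikes per input in each trial, such that the following hold.
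\begin{enumerate}
\item If $\mathcal M$ accepts, some network of simple neurons on $D$ performs $\mathcal T_{\mathcal M}$ without error. It still does so when its neurons are replaced by any $\delta$-jittered versions.
\item If $\mathcal M$ rejects, no network of devices on $D$ performs $\mathcal T_{\mathcal M}$ with error $\theta$.
\item One fixed network of simple neurons, on $D$ with one edge added, performs every $\mathcal T_{\mathcal M}$ without error.
\end{enumerate}
Consequently, in every $\delta$-admissible model and for every error bound in $[0,\theta]$, it is undecidable whether $D$ can perform a given linear task.
\end{theorem}

Part 3 shows that the failure in part 2 is due to the wiring. Parts 1 and 3 rest on a converse to the Bottleneck Lemma: simple neurons can deliver every round but one, and the label can decide which is dropped. For a finite set $K$ of labels, say that round $j$ is {\em kept} under label $n$ if
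\[
j\ge3,\qquad\text{or}\quad j=1\text{ and }n\in K,\qquad\text{or}\quad j=2\text{ and }n\notin K .
\]

\begin{lemma}\label{lem:build}
For every finite $K$ there is a network of simple neurons on $D$ that behaves as follows on the trials of Section~\ref{sec:pathways}, under any $\delta$-jitter. The output is silent if $\beta_1(j_1)=\beta_2(j_2)=0$. It fires if, for some $i$, we have $\beta_i(j_i)=1$ and round $j_i$ is kept under label $n_i$. With an added edge from $u_{1,1}$ to $\mathsf O$, it can be made to fire also whenever $j_1=1$ and $\beta_1(1)=1$.
\end{lemma}

\begin{proof}[Proof sketch]
The neurons on the paths $Q_{i,j}$ are fast relays. The synapse from $Q_{i,1}$ onto $\mathsf J_i$ is too weak to act alone, but the first volley supplies a delayed depolarization that helps it exactly when the label is in $K$. The second volleys spread to all of $R$, where each sets up a comb of subthreshold depolarizations. The two combs coincide only at time $0$, and only then can a fast spike cross $R$ to the output. Appendix A has the full proof.
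\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the usual prime-power coding of counters. Number the instructions of $\mathcal M$ from $0$ to $s-1$. For $z\ge1$, the label $sz+\ell$ stands for instruction $\ell$, with counter values equal to the exponents of $2$ and $3$ in $z$. An instruction multiplies $z$ by $2$ or $3$, or tests divisibility by one of them and divides if possible. This defines a successor map $G$ on these labels, except at halting instructions. Splitting by $\ell$ and by $z$ modulo $6$ shows that the pairs $(n,G(n))$ form finitely many arithmetic progressions. Let $n_0$ be the initial label, and call a label {\em rejecting} if its instruction rejects.

Let $\mathcal T_{\mathcal M}$ be the union of these blocks:
\begin{itemize}
\item[(a)] $B_i(n,j)$ for $i=1,2$, all $n$ and $3\le j\le r_i$;
\item[(b)] $B_1(n_0,1)$;
\item[(c)] $B(n,2;n,1)$ for all $n$;
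\item[(d)] $B(G(n),1;n,2)$ for all $n$ at which $G$ is defined;
\item[(e)] $B_1(n,2)$ for all rejecting $n$.
\end{itemize}
Spike times are affine in the labels, so this is a linear task.

Suppose $\mathcal M$ accepts. The orbit $K$ of $n_0$ is finite, closed under $G$, and has no rejecting label. Apply Lemma~\ref{lem:build}. In (a), (b) and (e) the round named is kept. In (c) and (d), a queried round $2$ is kept if $n\notin K$, and a queried round $1$ is kept if $n\in K$. This proves part 1. For part 3, take $K=\emptyset$. All blocks except (b) are then performed, and the added edge handles (b).

Now suppose a network of devices performs $\mathcal T_{\mathcal M}$ with error $\theta$. By (a) and Lemmas~\ref{lem:bottle} and~\ref{lem:block}, we have $p_i(n,1)+p_i(n,2)\ge\frac9{10}$. Therefore
\begin{equation}\label{eq:step}
p_i(n,1)\le\tfrac1{10}\quad\Longrightarrow\quad p_i(n,2)\ge\tfrac45 .
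\end{equation}
By (b), $p_1(n_0,1)\le\frac1{10}$. If $p_1(n,1)\le\frac1{10}$, then (\ref{eq:step}) and (c) give $p_2(n,1)\le\frac1{8r}\le\frac1{10}$. In the same way, (\ref{eq:step}) and (d) then give $p_1(G(n),1)\le\frac1{10}$ when $G(n)$ is defined. So $p_1(n,1)\le\frac1{10}$ on the whole orbit of $n_0$. If the orbit contained a rejecting label $n$, then (\ref{eq:step}) would give $p_1(n,2)\ge\frac45$, contrary to (e). This proves part 2.

Finally, by parts 1 and 2, a decision procedure in a $\delta$-admissible model would separate the accepting machines from the rejecting ones.
\end{proof}

For feedforward diagrams in the original model, one cannot even list the constraints.

\begin{corollary}
Let $D$ be feedforward and doubly convergent, and consider any $\delta$-admissible model consisting of abstract neurons.
\begin{enumerate}
\item The linear tasks that $D$ cannot perform are not recursively enumerable. So every sound, effectively axiomatized theory fails to prove some true constraint of $D$.
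\item For the linear tasks that $D$ can perform, no computable function of the task bounds the windows that its neurons need.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose a network with all windows at most $w$ performs $\mathcal T_{\mathcal M}$. By (A2) and (A3), a neuron spikes only within $w$ of an input spike. So if $10nM>(N+1)w$, all windows are empty when the second volley of $\chi_1(n,\beta)$ arrives. The set of reported rounds is then the same for all such $n$. There are arbitrarily large rejecting labels, so by (a) and (e) this set contains every round except possibly the first. By Lemma~\ref{lem:bottle} it omits the first. But round $1$ is reported on the orbit of $n_0$. Hence the orbit is bounded by $(N+1)w/(10M)$.

The proof of part 1 of the theorem applies to any finite orbit with no rejecting label. Thus $D$ can perform $\mathcal T_{\mathcal M}$ exactly when the orbit is of that kind. This property of $\mathcal M$ is recursively enumerable and undecidable, so its complement is not recursively enumerable. A computable bound on $w$ would bound the orbit and decide the property.
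\end{proof}

\section{Limits to exact characterization in the abstract model}

Theorem~\ref{thm:main} leaves two possibilities open. The problem might be easier for transformations specified on {\em every} input. There might also be a useful criterion that is not algorithmic, such as causality, time-invariance and resettability in \citet{rb}, which quantify only over spike-trains and times. We now rule out both for one small diagram.

A {\em window map} is given by a number $w>0$ and a set $Z$ of ensembles with spikes in $(-w,0)$. It spikes at $t$ exactly when the input in $(t-w,t)$, shifted by $-t$, lies in $Z$. We require that its output always be a spike-train. A single abstract neuron that receives all the inputs effects any window map: set $P=\tau$ when the input window lies in $Z$ and no own spike is younger than $\alpha$, and set $P=0$ otherwise.

A set is {\em semilinear} if it is a finite Boolean combination of linear inequalities with rational coefficients. A window holds boundedly many spikes. A window map is {\em piecewise linear} if $w$ is rational and $Z$ is semilinear for each choice of spike counts. It then has a finite description. A network {\em effects} it if the two have the same output on every finite input.

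Let $D^*$ be the diagram with inputs $a,b,e,f,g,q$ and the edges
\[
a,e,f\to\mathsf A,\qquad b,e,g\to\mathsf B,\qquad \mathsf A,\mathsf B,a,b,q\to\mathsf O .
\]
A {\em $\Sigma^2_1$ sentence} asserts that there exist relations on $\mathbb R$ satisfying a given first-order formula over the ordered field of reals. Every sentence of first-order or second-order arithmetic can be put in this form.

\begin{theorem}\label{thm:logic}
From a $\Sigma^2_1$ sentence $\Phi$ one can compute a piecewise-linear window map that some network of abstract neurons on $D^*$ effects if and only if $\Phi$ is true. Conversely, the existence of such a network for a given piecewise-linear window map is expressed by a $\Sigma^2_1$ sentence computable from the map. Thus the problem is $\Sigma^2_1$-complete.
\end{theorem}

\subsubsection*{Structure of the proof}

We pass from sentences to systems of clauses, then to schedules of spike times, and then to transformations.

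A {\em clause system} has a family of Boolean {\em atoms}, a family of {\em clauses}, each a disjunction of one to four literals, and a family of {\em limit requirements}. A limit requirement names an atom for each $\varepsilon\in(0,1]$, and demands that these atoms be true for all sufficiently small $\varepsilon$. The three families are indexed by semilinear subsets of unit cubes, and the maps that name the literals and atoms have semilinear graphs.

\begin{lemma}\label{lem:clauses}
From a $\Sigma^2_1$ sentence one can compute a clause system that is satisfiable if and only if the sentence is true.
\end{lemma}

\begin{proof}[Proof sketch]
Clauses express everything except existential quantifiers. Limit requirements can force a set to be open. Two disjoint open proper subsets of $[0,1]$ must leave a point uncovered, and that point serves as the witness. See Appendix A.
\end{proof}

A {\em scheduling problem} has disjoint semilinear sets $X,Y\subseteq[0,1]^d$ of {\em codes}, with $d\ge2$. Each code $x$ has an interval $W(x)=(w_0(x),w_1(x))$ with integer ends $0\le w_0(x)<w_1(x)\le7$, which depend semilinearly on $x$. There is also a semilinear set of {\em conflicts} $(x,y,[l,s])$, with $x\in X$, $y\in Y$, $s\in\{1,\ldots,7\}$ and $0\le l<s$.

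A {\em schedule} picks a time $\sigma(x)\in W(x)$ for every code, so that no conflict has both $\sigma(x)$ and $\sigma(y)$ in $[l,s]$. A {\em robust schedule} picks a nonempty open interval $I(x)\subseteq W(x)$ containing no integer, so that in every conflict $I(x)$ or $I(y)$ is disjoint from $[l,s]$.

\begin{lemma}\label{lem:sched}
From a clause system one can compute a scheduling problem that has a robust schedule if the system is satisfiable, and has no schedule otherwise.
\end{lemma}

\begin{proof}[Proof sketch]
The seven unit intervals act as colors, which encode truth values and the choice of a literal in a clause. A time in $(0,1)$ lies in $[\varepsilon,2]$ for all small $\varepsilon$, and this encodes a limit requirement. See Appendix A.
\end{proof}

The last step is the one that concerns neurons. Each hidden neuron is made to spike at a time of its own choosing. If both choose badly, both are refractory when an event on their shared input must be passed on.

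\begin{lemma}\label{lem:total}
From a scheduling problem one can compute a piecewise-linear window map $\mathcal T$ with two properties. If deterministic devices on $D^*$ effect $\mathcal T$, there is a schedule. If there is a robust schedule, abstract neurons on $D^*$ effect $\mathcal T$.
\end{lemma}

\begin{proof}
Choose the time unit so that $\alpha=8$, and put $h=20d+30$. An input {\em displays} $x\in[0,1]^d$ at time $t$ if its spikes in $[t-h,t]$ are exactly $t$ and $t-10k-x_k$ for $1\le k\le d$. Two displays on one input are more than $h$ apart. Otherwise the earlier one would end at a spike of the later one, and the later interval would contain at least $d+2$ spikes.

The following rules define $\mathcal T$. They apply whenever the displays named occur at a common time, which we call $0$. There are no other output spikes.
\begin{enumerate}
\item If $q$ displays $(0,0,\ldots,0)$ and $a$ displays $x\in X$, spike at $w_1(x)$ exactly when $f$ spikes at $w_0(x)$.
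\item If $q$ displays $(1,0,\ldots,0)$ and $b$ displays $y\in Y$, spike at $w_1(y)$ exactly when $g$ spikes at $w_0(y)$.
\item If $q$ displays $(l/7,s/7,0,\ldots,0)$, $a$ displays $x$, $b$ displays $y$, and $(x,y,[l,s])$ is a conflict, spike at $l+8$ exactly when $e$ spikes at $s$.
\end{enumerate}
Each display on $q$ yields at most one spike, within $15$ units and after the events on which it depends. So $\mathcal T$ is a window map with $w=h+16$. It is piecewise linear by elimination of quantifiers for linear inequalities.

Suppose deterministic devices effect $\mathcal T$. Display $x\in X$ on $a$, use the query of rule 1, and keep $b,e,g$ silent. Compare the run in which $f$ spikes only at $w_0(x)$ with the run in which $f$ is silent. The outputs of $\mathsf A$ agree up to and including $w_0(x)$. They differ before $w_1(x)$, since $\mathsf O$ must tell the runs apart. So in one run $\mathsf A$ spikes at some time $\sigma(x)\in W(x)$. Fix this input on $f$ for $x$. Define $\sigma(y)$ and an input on $g$ for $y\in Y$ in the same way.

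Suppose a conflict has $\sigma(x),\sigma(y)\in[l,s]$. Present $x$ and $y$ with their fixed inputs on $f$ and $g$, and the query of rule 3. Compare the runs with and without a spike on $e$ at $s$. In both, $\mathsf A$ and $\mathsf B$ behave as before up to and including time $s$. Both are then refractory throughout $(s,l+8)$. So $\mathsf O$ receives the same input before $l+8$ in the two runs, contrary to rule 3. Hence $\sigma$ is a schedule.

Conversely, let $I$ be a robust schedule. After each display of $x\in X$ on $a$, let $\mathsf A$ spike twice. The first spike is at one of finitely many designated points in the left half of $I(x)$. The point encodes which nonnegative integer times before $I(x)$ carried spikes on $e$ and on $f$. The second spike is at a designated point in the right half of $I(x)+8$, and encodes which of the times $0,\ldots,7$ carried spikes on $e$. These spikes are more than $8$ apart, so this is a window map. Define $\mathsf B$ in the same way from $b,e,g$.

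The neuron $\mathsf O$ reads the displays directly. Under rule 1 or 2, the first spike of $\mathsf A$ or $\mathsf B$ supplies the required bit in time. Under rule 3, suppose $I(x)$ is disjoint from $[l,s]$; otherwise use $I(y)$ and $\mathsf B$. If $I(x)$ lies after $s$, the first spike of $\mathsf A$ supplies the bit before time $7$. If $I(x)$ lies before $l$, the second supplies it before $l+8$. Let $\mathsf O$ spike at the prescribed time exactly when it has received the relevant spike at a point that encodes the presence of the event. On arbitrary inputs it spikes at most once per display on $q$, so this too is a window map. The three corresponding abstract neurons effect $\mathcal T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logic}]
The first assertion follows from Lemmas~\ref{lem:clauses}--\ref{lem:total}. For the second, note that $\mathbb Z$ is the only set that contains $0$, is closed under adding and subtracting $1$, and misses $(0,1)$. A $\Sigma^2_1$ sentence may therefore refer to the integers, and hence code finite ensembles by real numbers. The three potential functions become relations on $\mathbb R$. The axioms, the existence of outputs and agreement with the given map are first-order statements about these relations.
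\end{proof}

\begin{corollary}
There is a piecewise-linear window map that abstract neurons on $D^*$ can effect if and only if the Continuum Hypothesis holds. If ZFC is consistent, it neither proves nor refutes this connectomic constraint.
\end{corollary}

\begin{proof}
We use a classical reformulation going back to \citet{sierpinski}: the Continuum Hypothesis holds exactly when $\mathbb R$ has a linear order in which every point has countably many predecessors. Under the hypothesis, a well-order of type $\omega_1$ will do. Conversely, in such an order any set of size $\aleph_1$ is cofinal, so $|\mathbb R|=\aleph_1$.

This is a $\Sigma^2_1$ sentence. It asserts the existence of the order and of a function $E$ such that every predecessor of $x$ equals $E(x,k)$ for some integer $k$. Apply Theorem~\ref{thm:logic}, whose proof takes place in ZFC. The Continuum Hypothesis is independent of ZFC \citep{godel,cohen}.
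\end{proof}

This corollary uses the freedom to choose arbitrary potential functions. Undecidability for fully specified transformations does not need it.

\begin{corollary}
In any model of deterministic devices that contains the piecewise-linear window maps, it is undecidable whether $D^*$ can effect a given piecewise-linear window map.
\end{corollary}

\begin{proof}
Given a two-counter machine, represent a counter value $c$ by $2^{-c}$. Take an atom for each instruction and each point of $(0,1]^2$. An increment halves a coordinate, a zero test compares it with $1$, and a decrement doubles it if it is at most $\frac12$. Let the clauses say that the initial atom is true, that each atom implies its successor, and that rejecting atoms are false.

If the machine rejects, the system is unsatisfiable, and no deterministic devices effect the map of Lemmas~\ref{lem:sched} and~\ref{lem:total}. If it accepts, finitely many true atoms satisfy the system. In the proof of Lemma~\ref{lem:sched}, let each clause choose its first true literal. Then $I$ takes finitely many values, each on a semilinear set. With rational designated points, the three window maps of Lemma~\ref{lem:total} are piecewise linear.
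\end{proof}

\section{Discussion}

\citet{rb} found a short description of what feedforward networks can do as a class, and hoped for similar descriptions of individual architectures. The individual problem turns out to be much harder. Once two separate pathways converge, the wiring imposes constraints that no algorithm can decide. This remains so for neurons known to be excitatory, smooth and slightly imprecise in their timing. In the abstract model, the constraints of one three-neuron circuit are not even settled by ZFC.

The assumptions of Theorem~\ref{thm:main} indicate where a usable theory may still be found. Our tasks are infinite, and every trial must be performed reliably. The rounds are closer together than the refractory period, and the tolerated jitter and error depend on the diagram. The simple neurons have short latencies and many-peaked kernels of unrestricted duration, so a model with a fixed kernel shape or a fixed bound on delays need not be admissible. Spontaneous activity and noise shared between the pathways are excluded. Quantitative bounds on timescales may thus be more useful additions to a connectome than further qualitative axioms.

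Double convergence is a sufficient condition, and we have not shown it to be necessary. We leave open the diagrams with only one convergent pathway or with overlapping ones. We also leave open whether one can decide that a given diagram effects, exactly, every transformation that another does.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:build}]
The {\em track} of pathway $i$ consists of $U_i$ and the vertices outside $R$ on the paths $Q_{i,j}$. No vertex of this track is reachable from $U_{3-i}$. For $v\ne\mathsf O$ reachable from $U_i$, let $\varphi_i(v)$ be $3\alpha$ times the length of a shortest path to $v$ from the track of pathway $i$. For each $v\in R$ and each $i$, choose a presynaptic vertex $v_i$ reachable from $U_i$. Since $\mathsf O$ has no outgoing edges, $v_i\ne\mathsf O$.

Fix smooth functions $\pi,\gamma$ with values in $[0,1]$. The {\em pulse} $\pi$ has support in $(0,\delta)$ and attains $1$. The {\em gate} $\gamma$ has support in $(-\frac13,\frac13)$ and equals $1$ on $[-\frac15,\frac15]$. The kernel of an edge is the sum of the terms assigned to it below, and is zero if there are none.
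\begin{itemize}
\item[(K1)] Each track neuron gets $2\pi(t)$ from its predecessor on its path. For $\mathsf J_i$ this means the predecessor on $Q_{i,2}$.
\item[(K2)] On the last edge of $Q_{i,1}$, the neuron $\mathsf J_i$ gets
\[
\tfrac78\pi(t)+\tfrac14\sum_{n\in K}\gamma\bigl(t-(10n+5i)M-t_i(1)\bigr).
\]
\item[(K3)] Every neuron other than $\mathsf O$ and the track neurons gets $2\pi(t-3\alpha)$ on every incoming edge.
\item[(K4)] Every $v\in R$ gets $\frac1{4N}\pi(t)$ on every incoming edge. From $v_i$ it also gets the {\em gates of type $i$},
\[
\Bigl(\frac12-\frac1{16N}\Bigr)\sum_{j=1}^{r_i}\gamma\bigl(t-iM+\varphi_i(v_i)-t_i(j)\bigr).
\]
\end{itemize}
The total synaptic input to a neuron is bounded. So we may choose $\eta$ to prevent spiking on $(0,5\alpha N]$ and to vanish beyond $6\alpha N$. Fix a trial and any $\delta$-jitter.

{\bf Every spike needs a pulse.} The input $u_{i,1}$ has at most three spikes, and so has each vertex of $Q_{i,1}$ before $\mathsf J_i$. The gates at $\mathsf J_i$ therefore total at most $\frac34$. At $v\in R$, gates of one type never overlap, because those due to one spike are disjoint and span less than $\alpha$. The two types together stay below $1$. One type together with all the pulses of (K4) stays below $\frac34$. So in the absence of a pulse of (K3), $v$ reaches threshold only if gates of both types and a pulse are present. Conversely, two gates at full height and one pulse at its peak give $1+\frac1{8N}$.

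{\bf Timing.} Each spike of a neuron can thus be traced back through pulses to an input spike. Each step of this chain takes $0$ or $3\alpha$, plus a positive amount less than $2\delta$. No neuron occurs twice in a chain, since the first repetition would come within $N(3\alpha+2\delta)<5\alpha N$. Hence every spike and pulse lies in an interval $[t,t+\frac1{10}]$ with $t$ an integer, which we call {\em slot} $t$. A gate with lag $\ell$, due to a spike in slot $t$, is at full height throughout slot $t+\ell$ and vanishes in all other slots.

Each input spike lies within $\alpha$ of $zM$ for some $z$ in
\[
\mathcal Z=\{0,\,-1,\,-2,\,-(10n_1+5),\,-(10n_2+10)\}.
\]
We say that it, and the spikes and pulses traced to it, belong to {\em epoch} $z$. They lie in $[zM-\alpha,\ zM+\alpha+3\alpha N+\frac1{10}]$. This interval is shorter than $5\alpha N$ and lies within $4\alpha N$ of $zM$. So a neuron spikes at most once per epoch, and recovers fully between epochs.

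{\bf The terms of (K4) alone cause spikes only in epoch $0$.} The lags of type $i$ lie within $4\alpha N$ of $iM$, and $12\alpha N+1<M$. A gate of type $i$ that meets a pulse of epoch $z$ is therefore due to a spike of epoch $z-i$. If both types meet the pulse, then $z$, $z-1$ and $z-2$ all lie in $\mathcal Z$. This forces $z=0$.

{\bf Volleys.} Every other epoch contains one volley, on some $U_i$. By (K1), the whole track of pathway $i$ spikes in the slot of the volley. By (K3), the previous step and induction on $\varphi_i$, every $v\ne\mathsf O$ reachable from $U_i$ spikes exactly $\varphi_i(v)$ slots after the volley.

{\bf Epoch $0$.} In epoch $-i$, the vertex $v_i$ spikes in slot $-iM-t_i(j_i)+\varphi_i(v_i)$. So in epoch $0$ the gates of type $i$ at each $v\in R$ occupy the slots $t_i(j)-t_i(j_i)$. For type $1$ these numbers have absolute value less than $r$. For type $2$ they are multiples of $r$. The two types therefore coincide exactly in slot $0$.

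The input spikes of this epoch come after time $-\alpha$, so its pulses of (K3) come after time $2\alpha$. Hence no neuron of $R$ spikes in this epoch before slot $0$, and such a neuron spikes in slot $0$ exactly when a presynaptic vertex does. The output has only the terms of (K4). It therefore spikes at most once in the whole trial, at a positive time in slot $0$. Such a spike is traced to an input spike at time $0$, which exists only if $\beta_1(j_1)=1$ or $\beta_2(j_2)=1$. This proves the assertion about silence.

Now let $\beta_i(j_i)=1$ with round $j_i$ kept. If $j_i\ge3$, the spike travels along $Q_{i,j_i}$ to $R$ in slot $0$. For the other two cases, observe that a gate of (K2) is present in epoch $0$ exactly when $n_i\in K$. It is then due to the first volley and occupies the slot of round $1$. If $j_i=1$ and $n_i\in K$, then $\mathsf J_i$ receives $\frac78+\frac14>1$ and spikes in slot $0$. If $j_i=2$ and $n_i\notin K$, then $\mathsf J_i$ does not spike in round $1$, and so it relays round $2$ in slot $0$. Either way the spike continues along $Q_{i,2}$ to $R$. It then spreads through $R$ to $\mathsf O$ within slot $0$.

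Finally, give the added edge from $u_{1,1}$ to $\mathsf O$ the kernel $\frac1{4N}\pi(t)$. The analysis above is unchanged, and $\mathsf O$ also fires when $u_{1,1}$ spikes at time $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clauses}]
First we rewrite the sentence over $([0,1],<)$. Assert the existence of the graphs of two operations that make $(0,1)$, with its usual order, an ordered field. Such operations exist. Any such field is Dedekind complete, hence isomorphic to $\mathbb R$. Interpret the sentence in this field. It now asserts the existence of relations on $[0,1]$ satisfying a first-order sentence $\phi$ built from these relations, $<$ and $=$. We may assume that negation is applied only to atomic formulas.

We follow the standard clausal translation of \citet{tseitin}. Take an atom for each relation and each tuple of its arguments, and an atom $[\psi](\bar x)$ for each subformula $\psi$ and each value $\bar x$ of its free variables. Impose the unit clause $[\phi]$, and the following implications as clauses.
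\begin{itemize}
\item If $\psi$ is a relation or its negation, $[\psi](\bar x)$ implies the corresponding literal. If $\psi$ is a comparison or its negation, $[\psi](\bar x)$ is false wherever $\psi(\bar x)$ is.
\item The atom of a conjunction implies the atoms of both parts. The atom of a disjunction implies the disjunction of the atoms of its parts.
\item $[\forall y\,\zeta](\bar x)$ implies $[\zeta](\bar x,y)$ for each $y$.
\end{itemize}
For each subformula $\psi=\exists y\,\zeta$, take further atoms $V_k(\bar x,y)$ and $H_k(\bar x,y,\varepsilon)$ for $k=0,1$. Impose
\begin{gather*}
\neg V_0(\bar x,1),\qquad \neg V_1(\bar x,0),\qquad \neg V_0(\bar x,y)\vee\neg V_1(\bar x,y),\\
\neg[\psi](\bar x)\vee V_0(\bar x,y)\vee V_1(\bar x,y)\vee[\zeta](\bar x,y),\\
\neg H_k(\bar x,y,\varepsilon)\vee\neg V_k(\bar x,y)\vee V_k(\bar x,y')\qquad\text{whenever }|y-y'|\le\varepsilon .
\end{gather*}
For each $k,\bar x,y$, impose the limit requirement on $H_k(\bar x,y,\cdot)$. All these families are semilinear.

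Suppose the system is satisfied. For fixed $\bar x$, the last line and the limit requirements make the sets $\{y:V_k(\bar x,y)\}$ open in $[0,1]$. By the first line they are disjoint and proper. Since $[0,1]$ is connected, some $y$ lies in neither. By the middle line, $[\psi](\bar x)$ implies $[\zeta](\bar x,y)$ for this $y$. Induction on subformulas now shows that $[\psi](\bar x)$ implies $\psi(\bar x)$ for every $\psi$. So $\phi$ holds.

Conversely, suppose some relations satisfy $\phi$. Give each $[\psi](\bar x)$ the truth value of $\psi(\bar x)$. For an existential subformula and a value $\bar x$, choose a witness $y^*$ if there is one, and put $y^*=0$ otherwise. Let $V_0$ hold for $y<y^*$ and $V_1$ for $y>y^*$. Let $H_k(\bar x,y,\varepsilon)$ hold when $V_k(\bar x,y)$ is false, or when $V_k(\bar x,y')$ holds for all $y'\in[0,1]$ within $\varepsilon$ of $y$. All clauses and limit requirements are then satisfied.
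\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sched}]
The {\em color} of a time $t\in(0,7)$ is $\lceil t\rceil$. A {\em conflict on color $c$} is one with interval $[c-1,c]$. In each of $X$ and $Y$, place a {\em pin} for each color $c$, that is, a code with $W=(c-1,c)$. To give a code a {\em list} of colors, set $W=(0,7)$ and, for each color $c$ outside the list, add a conflict on color $c$ with the pin for $c$ on the other side. In any schedule, the color of the code then lies in its list.

Add the following codes and conflicts.
\begin{itemize}
\item Each atom is a code in $Y$ with list $\{2,3\}$. Color $2$ means false and color $3$ means true.
\item Each clause with $k$ literals is a code in $Y$ with list $\{4,\ldots,3+k\}$.
\item For the $j$th literal of a clause, let $c\in\{2,3\}$ be the color of its atom that makes the literal false. This occurrence is a code in $X$ with list $\{c,3+j\}$. It has a conflict on color $3+j$ with the clause, and a conflict on color $c$ with the atom.
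\item Each limit requirement is a code $x\in X$ with $W(x)=(0,1)$. For each $\varepsilon\in(0,1]$, it has a conflict with interval $[\varepsilon,2]$ with the atom that it names for $\varepsilon$.
\end{itemize}
By padding indices with zeros and adding a coordinate that records the kind of code, we place all the codes disjointly in one cube. All the data are semilinear.

Suppose there is a schedule, and read truth values from the colors of the atoms. If a clause has color $3+j$, its $j$th occurrence must have color $c$. The atom then does not have color $c$, so the literal is true. For a limit requirement $x$ and any $\varepsilon\le\sigma(x)$, we have $\sigma(x)\in[\varepsilon,2]$. The time of the atom named for $\varepsilon$ therefore lies outside $[\varepsilon,2]$, which contains $[1,2]$. So that atom is true, and the system is satisfied.

Conversely, suppose the system is satisfied. Color the pins as prescribed and the atoms by their truth values. For each clause choose a true literal, say the $j$th, and give the clause color $3+j$. Give that occurrence its color $c$, and give every other occurrence $j'$ the color $3+j'$. No conflict on a color has that color at both ends. Let $I=(c-1,c)$ for each code of color $c$; this interval misses $[c'-1,c']$ for $c'\ne c$.

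For a limit requirement $x$, choose $\varepsilon_0\in(0,1]$ such that its atoms are true for all $\varepsilon<\varepsilon_0$, and let $I(x)=(0,\varepsilon_0)$. If $\varepsilon\ge\varepsilon_0$, then $I(x)$ misses $[\varepsilon,2]$. Otherwise the atom has interval $(2,3)$, which misses it. So $I$ is a robust schedule.
\end{proof}

\end{document}
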